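# A SHORT PROOF OF THE LIKELIHOOD LIMIT BEHIND THE INFORMATION CRITERION FOR CIRCULAR CLUSTERING

Claude

*Autonomous unpublished manuscript*

*Abstract:* The information criterion for circular clustering (ICCC) of Qiu, Wu, and Wu (2015) rests on a limit theorem. Suppose that a fixed number $K$ of Langevin clusters with a common concentration is fitted to $n$ independent uniform points on $S^1$. Then the maximized log-likelihood per observation converges almost surely, and for large $K$ its limit is close to $\log K-\frac12-\frac12\log(2\pi^3/3)$. We give a short, self-contained proof based on two elementary inequalities. One reduces the optimization over $K$ centers to sample averages involving a single center. The other carries out the optimization over the concentration. We need neither the optimal clusters nor the convergence of any parameter estimate. The proof identifies the limit for every fixed $K\ge1$ and shows that the approximation has error $O(K^{-2})$.

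*Key words and phrases:* Circular statistics, information criterion, Langevin distribution, law of large numbers, spherical $K$-means.

## 1. Introduction

Standardizing a time course gene expression profile removes its level and scale and leaves a direction. In a study of influenza infection, Qiu, Wu, and Wu (2015) found that the leading two principal component scores of such profiles often lie near a circle. They grouped these scores by spherical $K$-means (SK-means), which is equivalent to maximizing a Langevin likelihood over class labels, centers, and a common concentration (Dhillon and Modha (2001); Banerjee et al. (2005)).

This likelihood grows with the number of clusters $K$ even when the data have no cluster structure. The main theorem of Qiu, Wu, and Wu (2015) measures that growth for uniform data, and it determines the penalty in their criterion ICCC. Their proof uses a midpoint rule for the cluster boundaries (their Lemma S5.1) and the convergence of the best clustering to an even partition of the circle (their Lemma S5.3). It appears in a supplement that was not available to us, so this description follows Section 5 of their article.

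The closest related work concerns the population version of the clustering problem. Rosenblatt and Roychowdhury (2018) computed the optimal quantization error of the uniform distribution on a circle, and Zou, Hussein, and Chen (2026, Lemma 14) gave a direct proof of that formula. Pandey and Roychowdhury (2023, Theorem 4.3) treated centers constrained to a circle, as they are in SK-means. Balanov and Bendory (2026) showed that the population SK-means iteration for uniform circular data tends to equally spaced centers. To obtain the likelihood limit from the population optimum, one still has to pass to the sample, for example by a law of large numbers that is uniform over all sets of $K$ centers (Pollard (1981)). One then has to maximize over the concentration.

In this paper we bound the sample optimum directly, using a threshold inequality for maxima that goes back at least to Lai and Robbins (1976). We then handle the concentration by comparison with a normal likelihood. The proof of the theorem uses only calculus and the ordinary strong law of large numbers. Section 2 states the results and explains the simplification, and Section 3 discusses its scope. Complete proofs are in the Supplementary Materials that follow Section 3.

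## 2. Methods

### 2.1. The SK-means likelihood

We represent points of $S^1$ by angles modulo $2\pi$. The Langevin density with center $\mu$ and concentration $\kappa\ge0$ is

$$f(\theta|\mu,\kappa)=\frac{e^{\kappa\cos(\theta-\mu)}}{2\pi I_0(\kappa)},\qquad 2\pi I_0(\kappa)=\int_{-\pi}^{\pi}e^{\kappa\cos\theta}\,d\theta .$$

Given observations $\theta_1,\dots,\theta_n$, labels $\zeta_i\in\{1,\dots,K\}$, and centers $\mu_1,\dots,\mu_K$, the log-likelihood of Qiu, Wu, and Wu (2015) is

$$\log L=-n\log\big(2\pi I_0(\kappa)\big)+\kappa\sum_{i=1}^n\cos(\theta_i-\mu_{\zeta_i}). \tag{2.1}$$

Let $\hat L_n(K)$ be the supremum of $L$ over the labels, the centers, and $\kappa\ge0$. Denote the best average cosine similarity and the corresponding dispersion by

$$R_n=\max_{\mu_1,\dots,\mu_K}\frac1n\sum_{i=1}^n\max_{k}\cos(\theta_i-\mu_k),\qquad D_n=1-R_n .$$

Because $\kappa\ge0$, maximizing (2.1) first over the labels and centers gives

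$$\frac1n\log\hat L_n(K)=\Psi(D_n),\qquad \Psi(\delta):=\sup_{\kappa\ge0}\Big\{\kappa(1-\delta)-\log\big(2\pi I_0(\kappa)\big)\Big\}. \tag{2.2}$$

### 2.2. The likelihood limit under the uniform distribution

Let $H_0$ be the hypothesis that $\theta_1,\theta_2,\dots$ are independent and uniform on $S^1$, and put

$$\delta_K=1-\frac K\pi\sin\frac\pi K\in(0,1].$$

The next two statements are Theorem 1 and Corollary 1 of Qiu, Wu, and Wu (2015), with the limit written out and the approximation sign replaced by an error term.

**Theorem 1.** *Under $H_0$, for every fixed $K\ge1$, as $n\to\infty$,*

$$\frac1n\log\hat L_n(K)\xrightarrow{a.s.}G(K):=\Psi(\delta_K). \tag{2.3}$$

*The constant $G(K)$ is finite and, as $K\to\infty$,*

$$G(K)=\log K-\frac12-\frac12\log\frac{2\pi^3}{3}+O(K^{-2}). \tag{2.4}$$

**Corollary 1.** *For every fixed $K\ge1$, the expectation $E(\log\hat L_n(K)|H_0)$ is finite when $n>K$, and $n^{-1}E(\log\hat L_n(K)|H_0)\to G(K)$ as $n\to\infty$.*

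Theorem 1 is proved in Section S1 and Corollary 1 in Section S2. The term $\log K$ in (2.4) accounts for the penalty in $\mathrm{ICCC}(K)=-2\log\hat L_n(K)+2n\log K$.

Our proof rests on two inequalities. Write $t_+=\max(t,0)$. For real numbers $y_1,\dots,y_K$ and $c$,

$$\max_k y_k\le c+\sum_{k=1}^K(y_k-c)_+ , \tag{2.5}$$

since each $y_k$ is at most $c+(y_k-c)_+$. Equality holds if $\max_k y_k\ge c$ and at most one $y_k$ exceeds $c$. Lai and Robbins (1976) used (2.5) to bound expected maxima of dependent variables, and bounds of this form underlie primal-dual algorithms for $K$-means (Ahmadian et al. (2016)). The second inequality is $\log y\le y-1$, with equality at $y=1$, the familiar device for maximizing a normal likelihood over its variance. Neither inequality is new. Our contribution is their use to remove three parts of the usual argument.

First, there is no partition to analyze. With $c=\cos(\pi/K)$, inequality (2.5) holds for all centers and is an identity in $\theta$ for equally spaced centers. We therefore do not order arbitrary centers, locate their cell boundaries, or optimize over the cell sizes.

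Second, there is no separate passage from the population to the sample. Inequality (2.5) holds for each observation, and each term on its right side involves one center only. This makes both the consistency of the fitted clusters and a uniform law over $K$-tuples of centers unnecessary.

Third, there is no likelihood equation to solve. The standard treatment of the concentration (Mardia and Jupp (2000)) inverts the Bessel ratio $I_1/I_0$, approximates the inverse, and substitutes the result into the likelihood. We use one first-order estimate of the integral defining $I_0$, and we prove it where it is needed.

## 3. Discussion

The proof is a two-sided bound on the optimal value, and the lower bound comes from a fixed, equally spaced set of centers. Hence (2.3) remains true for any clustering whose cosine similarity is at least that of this set, provided $\kappa$ is then fitted by maximum likelihood. This is relevant in practice, since SK-means algorithms need not find the global optimum.

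The number of clusters is held fixed in (2.3), as in the original theorem, and it grows only afterwards in (2.4). Some restriction of this kind is needed, because $D_n=0$ and the likelihood is unbounded when $K\ge n$.

Inequality (2.5) applies on a sphere of any dimension. Its equality case, however, uses the fact that $K$ congruent arcs tile the circle. Spherical caps do not in general tile a higher-dimensional sphere, and we make no claim about that case.

## Supplementary Materials

### S1. Proof of Theorem 1

**Lemma S1.1.** *Under $H_0$, for every fixed $K\ge1$, $D_n\to\delta_K$ almost surely.*

**Proof.** Put $a=\pi/K$ and $g(\theta)=\cos a+K(\cos\theta-\cos a)_+$. By (2.5) with $c=\cos a$,

$$\max_k\cos(\theta-\mu_k)\le\frac1K\sum_{k=1}^K g(\theta-\mu_k) \tag{S1.1}$$

for all $\theta$ and all centers. For the centers $\mu_k=2ka$, equality holds at every $\theta$, because the arcs $[\mu_k-a,\mu_k+a]$ cover the circle and the arcs $(\mu_k-a,\mu_k+a)$ are disjoint.

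Let $g_n(\mu)=n^{-1}\sum_{i=1}^n g(\theta_i-\mu)$. Average (S1.1) over the sample, using the centers $2ka$ for the lower bound and arbitrary centers for the upper bound. This gives

$$\min_\mu g_n(\mu)\le R_n\le\max_\mu g_n(\mu). \tag{S1.2}$$

By the strong law of large numbers, almost surely, for all rational $\mu$,

$$g_n(\mu)\to\cos a+\frac{K}{2\pi}\int_{-a}^{a}(\cos\theta-\cos a)\,d\theta=\frac{\sin a}{a}=1-\delta_K .$$

Every $g_n$ is $K$-Lipschitz, and for each $\varepsilon>0$ finitely many rational angles come within $\varepsilon$ of every point of the circle. So the convergence is uniform in $\mu$, and both ends of (S1.2) tend to $1-\delta_K$. $\square$

**Lemma S1.2.** *There is an absolute constant $C$ such that*

$$\Big|\Psi(\delta)+\frac12\log(4\pi e\delta)\Big|\le C\delta\qquad\text{for }0<\delta\le\pi .$$

**Proof.** We begin with the classical Laplace estimate for $J(\kappa):=2\pi I_0(\kappa)e^{-\kappa}$. The substitution $u=2\sin(\theta/2)$ gives

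$$J(\kappa)=\int_{-2}^{2}e^{-\kappa u^2/2}w(u)\,du,\qquad w(u)=\Big(1-\frac{u^2}{4}\Big)^{-1/2}.$$

Here $1\le w(u)\le1+u^2$ for $|u|\le1$, and $\int_{-2}^2w=2\pi$. Comparing $J(\kappa)$ with $\int_{\mathbb R}e^{-\kappa u^2/2}du$ separately on $|u|\le1$ and $|u|>1$, we get

$$\Big|J(\kappa)-\sqrt{2\pi/\kappa}\Big|\le\int_{\mathbb R}u^2e^{-\kappa u^2/2}\,du+2\pi e^{-\kappa/2}=O(\kappa^{-3/2}),\qquad\kappa\to\infty .$$

Thus $s(\kappa):=2\pi/J(\kappa)^2=\kappa+O(1)$. Since $s$ is continuous on $[0,\infty)$, the constant $C:=\sup_{\kappa\ge0}|s(\kappa)-\kappa|$ is finite.

Now write $y=y(\kappa)=2\delta s(\kappa)$. The expression in braces in (2.2) equals $\frac12\log(s(\kappa)/2\pi)-\kappa\delta$, so

$$\Psi(\delta)+\frac12\log(4\pi e\delta)=\sup_{\kappa\ge0}\Big\{\frac12(\log y-y+1)+\delta\big(s(\kappa)-\kappa\big)\Big\}.$$

The second term in braces lies in $[-C\delta,C\delta]$. The first term is never positive. It vanishes for some $\kappa$, because $y$ is continuous, $y(0)=\delta/\pi\le1$, and $y\to\infty$. Hence the supremum lies in $[-C\delta,C\delta]$. $\square$

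**Proof of Theorem 1.** As a supremum of affine functions, $\Psi$ is convex. By Lemma S1.2 it is finite on $(0,\pi)$, so it is continuous there. Thus (2.3) follows from (2.2) and Lemma S1.1. The Taylor expansion of the sine gives $\delta_K=\frac{\pi^2}{6K^2}\big(1+O(K^{-2})\big)$, and Lemma S1.2 yields

$$G(K)=-\frac12\log\Big(4\pi e\cdot\frac{\pi^2}{6K^2}\Big)+O(K^{-2})=\log K-\frac12-\frac12\log\frac{2\pi^3}{3}+O(K^{-2}).\qquad\square$$

### S2. Proof of Corollary 1

By Theorem 1, it suffices to show that the variables $\Psi(D_n)$, $n\ge m:=K+1$, are uniformly integrable. Taking $\kappa=0$ in (2.2) gives $\Psi(D_n)\ge-\log(2\pi)$. Since $D_n\le2$, Lemma S1.2 gives $e^{\Psi(D_n)/2}\le e^{C}D_n^{-1/4}$. So it is enough to prove that $\sup_{n\ge m}ED_n^{-1/4}<\infty$.

For an $m$-element subset $A$ of $\{1,\dots,n\}$, let $D_A$ be the optimal $K$-center dispersion of the subsample indexed by $A$. It has the same distribution as $D_m$. The centers that are optimal for the full sample are admissible for each subsample, so $D_n$ is at least the average of $D_A$ over all such $A$. As $t\mapsto t^{-1/4}$ is decreasing and convex, it follows that $ED_n^{-1/4}\le ED_m^{-1/4}$.

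Let $\mathbf x_i$ be the unit vector with angle $\theta_i$. In an optimal clustering of $m$ points into $K$ clusters, two points $\mathbf x_i$ and $\mathbf x_j$ share a center, with unit vector $\mathbf v$, say. Since $1-\langle\mathbf x,\mathbf v\rangle=\frac12\|\mathbf x-\mathbf v\|^2$ for unit vectors,

$$mD_m\ge\frac12\|\mathbf x_i-\mathbf v\|^2+\frac12\|\mathbf x_j-\mathbf v\|^2\ge\frac14\|\mathbf x_i-\mathbf x_j\|^2 .$$

Summing over the possible pairs, we obtain

$$ED_m^{-1/4}\le(4m)^{1/4}\binom m2E\|\mathbf x_1-\mathbf x_2\|^{-1/2}=\frac{(4m)^{1/4}}{\pi}\binom m2\int_0^\pi\Big(2\sin\frac\theta2\Big)^{-1/2}d\theta<\infty .\qquad\square$$
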